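# Lower Bounds for Pareto Efficiency in Multiperiod Robust Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iancu and Trichakis showed that Pareto robustly optimal (PRO) solutions of a static linear program with uncertain prices can be found and tested by linear programming, and optimized over by mixed-integer linear programming. This paper studies the same model when decisions are spread over periods and may respond to observed prices. The robust problem remains one linear program, but Pareto efficiency becomes intractable. With interval prices and two periods, finding any PRO first-period decision is NP-hard. With interval prices and an unrestricted number of periods, testing a first-period decision is NEXP-hard and unconditionally requires exponential time. With polyhedral prices and an unrestricted number of periods, the test is at least as hard as deciding the first-order theory of the reals. We also show that, for rational data and arbitrary nonanticipative policies, the set of PRO first-period decisions is semialgebraic and computable. Conversely, with four periods and interval prices, every semialgebraic subset of a unit cube defined over the rationals is a slice of such a set. In general, therefore, the set has no mixed-integer convex formulation of any size.

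## 1 Introduction

A robust optimization (RO) problem often has many optimal solutions, and some of them are never better, and sometimes worse, than others. Iancu and Trichakis (2012) called the undominated ones *Pareto robustly optimal* (PRO). For the problem

$$\max_{x\in X}\ \min_{p\in U}\ p^\top x \tag{1}$$

with polytopes $X$ and $U$, they gave a linear program (LP) that finds a PRO solution, an LP that tests one, and a mixed-integer linear program (MILP) that optimizes over all of them.

Many applications are sequential, including two of the three in their study. General adjustable robust problems are already hard (Ben-Tal et al. 2004), so they say little about the cost of Pareto efficiency itself. To isolate that cost, we keep the data of (1) and change only the timing: prices arrive in blocks, and each block of decisions may depend on the prices seen so far. Adaptivity does not change the worst-case value in this model, so any new difficulty is due to the efficiency requirement.

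Our contributions are as follows. They concern the first-period decision, which is the one a manager must commit to.

(a) Finding a PRO decision is NP-hard under Turing reductions, even with two periods and interval prices (Theorem 1).

(b) With interval prices and the number of periods part of the input, testing a decision is NEXP-hard. Even a nondeterministic algorithm needs time $2^{\Omega(n)}$, where $n$ is the number of variables. When each price takes at most two values, the problem is NEXP-complete (Theorem 2).

(c) With polyhedral prices, the test can simulate any sentence of the first-order theory of the reals, using a number of periods that grows with the number of quantifier alternations (Theorem 3 and Corollary 1).

(d) The set of PRO decisions is always semialgebraic and computable (Theorem 4). Its slices are otherwise unrestricted: every semialgebraic subset of a cube occurs with interval prices and four periods, and up to projection with three (Corollary 2). Two periods give only finite unions of polytopes (Proposition 1).

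All our instances have continuous variables, rational linear constraints, and uncertainty in the objective only.

### 1.1 Literature review

De Ruiter et al. (2016) showed numerically that worst-case optimal adjustable solutions can differ considerably away from the worst case. The work closest to ours is Bertsimas et al. (2022). They defined Pareto adaptive robust optimality for two-stage linear problems with fixed recourse and known recourse costs, proved existence, and gave exact methods for special cases and approximations in general. We use their definition of an efficient first-stage decision, in a model with several periods and uncertain recourse prices. We know of no earlier lower bound that separates Pareto efficiency from robust optimality in this model.

Much more is known about worst-case optimality. Poss et al. (2026) show that two-stage robust feasibility with continuous variables and fixed polyhedral uncertainty is coNP-complete, and obtain $\exists\mathbb R$-hardness from decision-dependent uncertainty. Discrete multistage problems climb the polynomial hierarchy (Goerigk et al. 2022, Grüne et al. 2026), as do multilevel LPs (Jeroslow 1985, Sugishita and Carvalho 2026). In our model, the worst-case problem is solvable in polynomial time for every horizon.

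Universality theorems are known for Nash equilibria (Datta 2003) and polynomial bilevel programs (Bolte et al. 2024). Both start from nonlinear defining conditions. Linear bilevel programs produce only finite unions of polyhedra (Basu et al. 2021).

Several of our tools are classical. Forcing integrality through $\min\{y,1-y\}$ comes from bilevel programming (Audet et al. 1997). Theorem 1 ends with the selector argument of Selman (1979). Theorem 2 combines the bisection of Savitch (1970) with a real encoding of a tape (Siegelmann and Sontag 1995), in the spirit of the lower bound of Fischer and Rabin (1974) for real addition. Theorem 4 uses lexicographic separation (Martínez-Legaz and Singer 1987).

### 1.2 Notation

We write $\mathbf 1$ for the all-ones vector and $\operatorname{aff}$ for the affine hull. A *box* is a product of closed bounded intervals, some of which may be points. A set *misses* another if the two are disjoint. Input polytopes are given by rational inequalities.

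A set is *semialgebraic* if it is defined by a Boolean combination of polynomial inequalities with rational coefficients. A family $B(\theta)$ is semialgebraic if $\{(\theta,z):z\in B(\theta)\}$ is. We use two standard facts (Bochnak et al. 1998):

- Sets defined by first-order formulas over the reals are semialgebraic, and quantifiers can be eliminated by an algorithm.
- A semialgebraic family of finite sets has bounded cardinality.

## 2 Pareto Robustly Optimal Policies

An *instance* consists of nonempty polytopes $X,U\subset\mathbb R^n$ and a partition of the coordinates into $T$ periods. We write $x=(x_1,\dots,x_T)$ and $p=(p_1,\dots,p_T)$, and assume that $p_1$ is constant on $U$. In period $t$, the manager observes $p_t$ and then chooses $x_t$.

A *policy* is any map $\pi:U\to X$ whose block $\pi_t(p)$ depends only on the *history* $(p_1,\dots,p_t)$. Its payoff in scenario $p$ is $p^\top\pi(p)$. The static model is the case $T=2$ with the constraint $x_2=x_1$.

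A policy is *robustly optimal* if it maximizes $\inf_{p\in U}p^\top\pi(p)$. Let $z^{\rm RO}$ be the optimal value, and $X^{\rm RO}$ the set of first-period decisions of such policies. If $\pi$ starts with $x_1$, and $X(x_1)$ is the set of points of $X$ with first block $x_1$, the minimax theorem gives

$$\inf_{p\in U}p^\top\pi(p)\ \le\ \min_{p\in U}\max_{x\in X(x_1)}p^\top x\ =\ \max_{x\in X(x_1)}\min_{p\in U}p^\top x .$$

A constant policy attains the right-hand side. Hence $z^{\rm RO}$ is the value of (1), and $X^{\rm RO}$ is the projection of its optimal polytope. Adaptivity does, however, affect efficiency.

**Example 1.** A manager reserves capacity $w\in[0,1]$ for free. She then sees a price $p\in[-1,1]$ and trades $u\in[-w,w]$, earning $pu$. All the static solutions $(w,0)$ are PRO for (1). An adaptive manager can earn $w|p|$, so every $w<1$ is wasteful.

**Definition 1.** A policy $\pi'$ *dominates* $\pi$ if $p^\top\pi'(p)\ge p^\top\pi(p)$ for all $p\in U$, with strict inequality for some $p$. A policy is *PRO* if it is robustly optimal and undominated. The set of first-period decisions of PRO policies is denoted $X^{\rm PRO}$.

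Policies form a compact subset of $X^U$ in the product topology, so Zorn's lemma shows that $X^{\rm PRO}\ne\emptyset$. We ask three questions:

1. How hard is it to find a point of $X^{\rm PRO}$?
2. How hard is the problem TEST of deciding whether a given rational point lies in $X^{\rm PRO}$?
3. What kind of set is $X^{\rm PRO}$, and can one optimize over it?

In the static case, these are answered by Corollary 1, Theorem 1 and Proposition 3 of Iancu and Trichakis (2012), respectively.

## 3 Finding and Testing PRO Decisions

### 3.1 Finding a PRO Decision

One period of recourse already makes the first task hard.

**Theorem 1.** *Consider instances with $T=2$, a box $U$, and a scalar first-period decision $w\in[0,1]$. If a polynomial-time algorithm always returns a number at distance less than $1/2$ from $X^{\rm PRO}$, then $\mathrm P=\mathrm{NP}$.*

*Proof of Theorem 1.* Let $\varphi_0,\varphi_1$ be CNF formulas in $m$ variables, with no variable repeated within a clause. For $u\in[-1,1]^m$, give the $i$th positive and negative literals the values $(1+u_i)/2$ and $(1-u_i)/2$. Let $P_j$ be the set of $u$ for which the values in every clause of $\varphi_j$ sum to at least 1.

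The decision $w$ has price zero. Put $w_1=w$ and $w_0=1-w$. In period 2, the manager sees $\sigma^0,\sigma^1\in[-1,1]^m$. She chooses $\lambda_j\in[0,w_j]$ and a vector $u^j$ satisfying the inequalities of $P_j$ with their constant terms multiplied by $\lambda_j$. She earns $\sum_j\big((\sigma^j)^\top u^j-(m-1)\lambda_j\big)$. Her best payoff given $w$ is therefore $\sum_j w_jg_j(\sigma^j)$, where

$$g_j(\sigma)=\max\Big\{0,\ \sup_{u\in P_j}\sigma^\top u-(m-1)\Big\}.$$

If $\varphi_j$ is satisfiable, then $g_j=1$ at a satisfying $\pm1$ vector. If it is not, rounding any $u\in P_j$ to its signs falsifies some clause. The inequality for that clause gives $\sum_i(1-|u_i|)/2\ge1$, so $\|u\|_1\le m-2$ and $g_j\equiv0$. Thus, if $\varphi_j$ is satisfiable and $\varphi_{1-j}$ is not, then $X^{\rm PRO}=\{j\}$.

Given a formula $\varphi$, obtain $\varphi_0$ and $\varphi_1$ by fixing one variable in both ways. Run the algorithm, round its answer to $j\in\{0,1\}$, and replace $\varphi$ by $\varphi_j$. This preserves satisfiability, so $m$ repetitions decide it. □

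### 3.2 Efficiency as a Constraint

The remaining lower bounds use one construction, which turns Pareto efficiency into logical conditions on a policy. Its data are as follows.

- A nonempty polytope $Q\subset[-1,1]^m$ of *committed decisions* $y$, and a nonempty polytope $V\subset[-1,1]^m$ of their prices $q$. The coordinates belong to periods $1,\dots,T-1$, and first-period prices are zero.
- Finitely many *probes* $k$, each with a period $t_k<T$, a *fee* $c_k$ and a *cap* $\kappa_k$. The fee is an affine function of the period-$t_k$ prices, nonnegative on $V$. The cap is a minimum of affine functions of $y$, nonnegative on $Q$.

Besides $y\in Q$, the manager chooses $w\in[0,1]$ in period 1 and $v_k$ in period $t_k$, subject to

$$0\le v_k\le w,\qquad v_k\le\kappa_k(y).$$

In period $T$, nature reveals vectors $r,\alpha,\beta$ with arbitrary entries in $[0,1]$. The total payoff is

$$q^\top y-\sum_k c_k(q)v_k+r^\top v+2\alpha^\top(\mathbf 1+y)+2\beta^\top(\mathbf 1-y). \tag{2}$$

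Each uncertain price in (2) multiplies an affine function of decisions taken no later than its own period. Naming that function as a new variable of that period gives an instance in the sense of Section 2. No first-period variable is added, and $U$ is a box whenever $V$ is.

Taking $r,\alpha,\beta$ to be zero shows that every policy has worst-case payoff at most $\inf_{q\in V}q^\top y(q)$. Equality holds for policies with $w=0$, since these have $v=0$.

For a policy with $w=0$, call probe $k$ *open* at a history through period $t_k$ if its fee is zero there and

$$\inf\{\kappa_k(y(q)):q\in V\text{ extends that history}\}>0 .$$

**Lemma 1.** *A policy with $w=0$ is undominated if and only if no probe is open at any history.*

*Proof of Lemma 1.* Suppose that probe $k$ is open at some history, with cap at least $\epsilon\in(0,1]$ on all its extensions. Keep $y$, set $w=1$, and set $v_k=\epsilon$ at that history only. The payoff increases by $\epsilon r_k$ on the extensions and is unchanged elsewhere. The policy is therefore dominated.

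Conversely, suppose that no probe is open, and let $(y',w',v')$ be a policy that does at least as well in every scenario. Fix $q$. This fixes $y,y'$ and $v'$, since all are chosen before period $T$. Take $r=0$. Set $\alpha_i=1$ where $y_i'<y_i$, set $\beta_i=1$ where $y_i'>y_i$, and set the other entries to zero. Comparing payoffs gives

$$0\le q^\top(y'-y)-\sum_kc_k(q)v'_k-2\|y'-y\|_1\le-\|y'-y\|_1-\sum_kc_k(q)v'_k .$$

Hence $y'=y$ and $c_kv'_k=0$ in every scenario. If $v'_k>0$ at some history, the fee is zero there and the cap is at least $v'_k$ on every extension, so the probe is open. Thus $v'=0$, and the two payoffs coincide. □

We use probes in three ways:

- Fee 0 and cap $\min\{y_i,1-y_i\}$, in the period of a variable $y_i\in[0,1]$, force $y_i$ to be binary.
- Fee $\sigma$ and cap $y_i$, in the period of $y_i$, force $y_i=0$ whenever the price $\sigma$ is zero.
- Fee 0 and cap $1-y_i$, in a period *before* that of a binary $y_i$, force $y_i=1$ on some extension of each history.

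### 3.3 Interval Prices

**Theorem 2.** *Restrict TEST to instances with a box $U$ and a scalar first-period decision $w\in[0,1]$, and to the question whether $0\in X^{\rm PRO}$.*

*(i) For each fixed $T\ge3$, the problem is $\Sigma^p_{2T-5}$-hard.*

*(ii) When $T$ is part of the input, it is NEXP-hard. Moreover, for some $\epsilon>0$, no nondeterministic algorithm recognizes the yes-instances in time $2^{\epsilon n}$ times a polynomial in the input length.*

*(iii) Parts (i) and (ii) also hold if $U$ is replaced by its vertex set. That version can be solved in nondeterministic time $2^{O(n)}$ times a polynomial, so it is NEXP-complete when $T$ is part of the input.*

*Proof of Theorem 2.* We first simulate a game, and then specialize it.

1. *The game.* Let $Q\subset[0,1]^m$ be a polytope in variables $y=(\xi^0,s^1,\xi^1,\dots,s^N,\xi^N)$. Designate a nonempty set of coordinates, including all those of $s^1,\dots,s^N$, as binary. Consider the statement

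$$\exists\xi^0\ \forall s^1\ \exists\xi^1\cdots\forall s^N\ \exists\xi^N:\quad y\in Q, \tag{3}$$

where designated coordinates range over $\{0,1\}$ and the others over $[0,1]$. If $Q$ is empty, replace it by $\{\frac12\mathbf 1\}$, which leaves (3) false.

Apply Section 3.2 with $T=N+3$. Put $\xi^0$ in period 2 and $(s^k,\xi^k)$ in period $k+2$, all at price zero. Each designated coordinate receives a probe forcing it to be binary. For each universal coordinate $s_j$, nature reveals $\sigma_j\in[0,1]$ in the period of $s_j$, as the price of a dummy variable fixed at zero. In that period, add one probe with fee $\sigma_j$ and cap $s_j$, and another with fee $1-\sigma_j$ and cap $1-s_j$. The instance has $O(m)$ variables.

Since $q^\top y\equiv0$, we have $z^{\rm RO}=0$, and every policy with $w=0$ is robustly optimal. By Lemma 1, such a policy is PRO exactly when its designated coordinates are always binary and $s_j=\sigma_j$ whenever $\sigma_j\in\{0,1\}$.

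Restricting such a policy to binary $\sigma$ gives a winning strategy for (3). Conversely, a winning strategy gives such a policy: round each $\sigma_j$ to obtain $s_j$, and follow the strategy. Hence $0\in X^{\rm PRO}$ if and only if (3) holds.

2. *Part (i).* Designate all coordinates, and let $Q$ be given by the clause inequalities of a CNF formula. Deciding (3) is then $\Sigma^p_{2N+1}$-complete (Stockmeyer 1976), and $2N+1=2T-5$.

3. *Part (ii).* Fix a nondeterministic machine with one two-way infinite tape, alphabet $\{0,1\}$ and blank 0. Assume that, once it reaches its accepting state, it can keep running in that state.

Encode a sequence $d_1,d_2,\dots$ by $\gamma=\sum_i2d_i3^{-i}$. The first symbol is $d$ exactly when $\gamma\in I_d=[2d/3,(2d+1)/3]$. Removing that symbol sends $\gamma$ to $3\gamma-2d$, and prepending $d$ sends $\gamma$ to $(\gamma+2d)/3$.

A configuration is then a point of $[0,1]^3$. Its coordinates are a rational code for the state, the encoding of the tape to the left of the head, and the encoding of the rest of the tape. Both parts are read outward from the head. Each transition acts affinely on each set $\{\text{state}\}\times I_d\times I_{d'}$ where it applies. Let $R$ be the union of the graphs of these maps, a fixed finite union of polytopes. If $a$ encodes a configuration, then $(a,b)\in R$ exactly when $b$ encodes one of its successors.

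Let $a_0$ encode the initial configuration. The existential player chooses $b_0\in[0,1]^3$ with the accepting state as its first coordinate. In round $k=1,\dots,N$, she chooses $\mu_k\in[0,1]^3$ and her opponent chooses a bit $s^k$. She then chooses $a_k,b_k\in[0,1]^3$ subject to

$$\|(a_k,b_k)-(a_{k-1},\mu_k)\|_\infty\le s^k,\qquad \|(a_k,b_k)-(\mu_k,b_{k-1})\|_\infty\le1-s^k .$$

Finally, we require $(a_N,b_N)\in R$, using one binary selector for each polytope of $R$. This game has the form (3), with $O(N)$ variables.

By backward induction, she wins from $(a_k,b_k)$ exactly when an $R$-path of length $2^{N-k}$ leads from $a_k$ to $b_k$. Every $R$-path from $a_0$ consists of valid encodings. Thus (3) holds if and only if the machine accepts within $2^N$ steps. Taking $N$ polynomial in the input length proves NEXP-hardness.

By the nondeterministic time hierarchy theorem (Seiferas et al. 1978), some language lies in $\mathrm{NTIME}(4^\ell)\setminus\mathrm{NTIME}(2^\ell)$, where $\ell$ is the input length. Simulation on our type of machine has polynomial overhead, so $N=O(\ell)$ suffices for this language. The instance then has $n\le C\ell$ variables for a constant $C$. An algorithm with $\epsilon=1/(2C)$ would place the language in $\mathrm{NTIME}(2^\ell)$, a contradiction.

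4. *Part (iii).* Lemma 1 and Step 1 remain valid when each price is restricted to the endpoints of its interval, so the lower bounds carry over.

For the upper bound, there are at most $2^n$ scenarios. The policies form a polytope $\Pi$ with at most $n2^n$ coordinates, on which each scenario payoff is linear. The robust value is computed by an LP over $\Pi$. A point of a polytope is undominated for finitely many linear objectives if and only if it maximizes a combination of them with strictly positive weights (Isermann 1974).

Guess a set of constraints of $\Pi$. Check by LP that some robustly optimal policy with the given first decision makes them all tight. Check by another LP that some combination of the scenario payoffs, with all weights at least 1, is a nonnegative combination of their outer normals. By LP duality, some guess passes both checks exactly when the decision is PRO. □

Since $\mathrm{NP}\neq\mathrm{NEXP}$, no polynomial-time procedure can translate TEST into the feasibility of an LP or an MILP. The same holds for deciding whether a linear objective reaches a given value on $X^{\rm PRO}$, because $0\in X^{\rm PRO}$ exactly when some PRO decision has $w\le0$. For two-valued prices, part (iii) shows that working on the full scenario tree is optimal in nondeterministic time, up to the constant in the exponent.

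### 3.4 Polyhedral Prices

Robust optimality played no role in Theorem 2. Combined with efficiency, it also enforces multiplication, strict inequalities and universal quantification over real numbers.

**Theorem 3.** *Let*

$$\Phi(x)\ =\ \exists\xi^0\ \forall\tau^1\ \exists\xi^1\cdots\forall\tau^N\ \exists\xi^N:\ \psi(x,\xi,\tau),$$

*where $x\in[0,1]^d$, all quantified variables range over $[0,1]$, and $\psi$ is built with $\wedge,\vee,\neg$ from integer polynomial inequalities whose monomials are written as products. One can construct in polynomial time an instance with $T=N+4$ and first-period decision $(x,w)\in[0,1]^{d+1}$ such that*

$$(x,0)\in X^{\rm PRO}\iff\Phi(x).$$

*If $N=0$, then $U$ is a box.*

*Proof of Theorem 3.* The proof has five steps.

1. *Normal form.* Replace $\tau$ in $\psi$ by a copy $\hat\tau$, which the manager will choose. We extend $(x,\xi,\hat\tau)$ by auxiliary variables, one of them called $h$, to a vector $z$ with entries in $[0,1]$. We construct a polytope $P$ and a set $E$ of index triples such that $\psi$ holds exactly when the auxiliary variables can be chosen with

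$$z\in P,\qquad z_az_b=z_c\quad\text{for all }(a,b,c)\in E,\qquad h>0. \tag{4}$$

Push negations inward, so that $\psi$ is built by $\wedge$ and $\vee$ from atoms $g\ge0$ and $g>0$. Give each subformula a variable $\theta$ with $\theta^2=\theta$, and set $\theta=1$ for $\psi$ itself. If a subformula has two parts with variables $\theta',\theta''$, require $\theta\le\min\{\theta',\theta''\}$ for a conjunction and $\theta\le\theta'+\theta''$ for a disjunction. For the two types of atoms, require $\theta g\ge0$ and $\theta(g-h)\ge0$, respectively.

Now give every monomial, and each of its partial products, its own variable. The products define $E$, and all other conditions become linear. If $P$ is empty, replace it by the face $\{h=0\}$ of the cube, which leaves (4) infeasible.

2. *The instance.* The vector $z\in P$ is committed and has price zero. The manager chooses $x$ in period 1 and $\xi^0$ in period 2. In period $k+2$, for $1\le k\le N$, nature reveals $\tau^k$ as the price vector of dummy variables fixed at zero, and the manager chooses $\hat\tau^k$ and $\xi^k$. She chooses the auxiliary variables in period $N+2$.

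Define a list of *tests* $(\eta_i,\sigma_i)$, each consisting of a quantity and a price. Test 0 has $\eta_0=h$ and an arbitrary price $\sigma_0\in[0,1]$. Each universal coordinate $\tau_j$ contributes the two tests

$$(\hat\tau_j,\ \tau_j)\qquad\text{and}\qquad(1-\hat\tau_j,\ 1-\tau_j).$$

In period $N+3$, nature reveals the $\sigma_i$, a price $\lambda_i\in[0,1]$ for each test, and $\rho_e\in[-1,1]^2$ for each $e\in E$. The equations linking $\sigma$ to $\tau$ are the only dependencies among prices, so $U$ is a box when $N=0$.

The manager then commits to $s_i,o_i,\delta_e\in[0,1]$ and $u_e\in[-1,1]^2$. With $\bar s=\sum_is_i$ and $e=(a,b,c)$, the constraints are

$$\bar s\le1,\qquad o_i\le s_i,\qquad|o_i-\eta_i|\le1-s_i,\qquad\|u_e\|_\infty\le1-\bar s,$$

$$\|u_e-(z_a,z_c)\|_\infty\le2(\bar s+1-\delta_e),\qquad\|u_e+(1,z_b)\|_\infty\le2(\bar s+\delta_e).$$

The committed payoff is

$$q^\top y=\sum_i(\lambda_io_i-\sigma_is_i)+\sum_e\rho_e^\top u_e .$$

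Every binary $(s,\delta)$ with $\bar s\le1$ has exactly one feasible completion $(o,u)$:

- If $s_i=1$, then $o_i=\eta_i$ and the other entries of $o$ and $u$ vanish. The committed payoff is $\lambda_i\eta_i-\sigma_i$.
- If $s=0$, then $o=0$. Also, $u_e=(z_a,z_c)$ if $\delta_e=1$, and $u_e=-(1,z_b)$ if $\delta_e=0$.

In period $N+3$, add probes forcing $s$ and $\delta$ to be binary. In the same period, add a probe with fee $\lambda_i$ and cap $s_i$ for each $i$, and one with fee $\sigma_0$ and cap $s_0$. In period $N+2$, add a probe with fee 0 and cap $1-s_i$ for each $i$. By Lemma 1, a policy with $w=0$ is undominated if and only if:

- (A) $s$ and $\delta$ are always binary;
- (B) $s_i=0$ whenever $\lambda_i=0$, and $s_0=0$ whenever $\sigma_0=0$;
- (C) for every $\tau$ and every $i$, some scenario extending $\tau$ has $s_i=1$.

3. *The robust value is zero.* When $\lambda=0$ and $\rho=0$, the committed payoff is nonpositive, so $z^{\rm RO}\le0$. Any $z\in P$, together with $s=0$, $o=0$, $u=0$, $\delta=\frac12\mathbf 1$ and $w=0$, is feasible and guarantees zero. Thus a policy with $w=0$ is PRO exactly when it satisfies (A)–(C) and

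- (D) $q^\top y(q)\ge0$ for all $q\in V$.

4. *A PRO policy proves $\Phi(x)$.* Fix $\tau$, which determines $z$. For each test $i$, take a scenario as in (C). By (D), $\eta_i\ge\lambda_i\eta_i\ge\sigma_i$ in that scenario. The tests $i\ne0$ give $\hat\tau=\tau$. Test 0, together with (B), gives $h\ge\sigma_0>0$.

Suppose that $z_az_b\ne z_c$ for some $e=(a,b,c)\in E$. Then $(z_a,z_c)$ and $-(1,z_b)$ are linearly independent, so some $\rho_e\in[-1,1]^2$ has negative inner product with both. Let nature choose this $\rho_e$, with $\lambda=0$ and all other $\rho_{e'}=0$. By (B), $s=0$. Either value of $\delta_e$ then violates (D).

Hence $z$ satisfies (4), and $\psi(x,\xi,\tau)$ holds. Since $\xi^k$ depends only on $\tau^1,\dots,\tau^k$, this proves $\Phi(x)$.

5. *$\Phi(x)$ gives a PRO policy.* Choose $\hat\tau=\tau$, follow a winning strategy for $\Phi(x)$, and choose the auxiliary variables to satisfy (4). Set $s_i=1$ exactly when $\lambda$ is the $i$th unit vector and $\sigma_0=h$. Set $\delta_e=1$ exactly when $\rho_e^\top(1,z_b)\ge0$. Since $0<h\le1$, conditions (A)–(C) hold.

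If $s_i=1$, the committed payoff is $\eta_i-\sigma_i=0$. If $s=0$, then $(z_a,z_c)=z_a(1,z_b)$ and $z_a\ge0$ imply $\rho_e^\top u_e\ge0$ for every $e$. So (D) holds as well. □

**Corollary 1.** *Deciding first-order sentences over $(\mathbb R,+,\times,<,0,1)$ reduces in polynomial time to TEST. For $T=4$ and a box $U$, TEST is $\exists\mathbb R$-hard.*

*Proof of Corollary 1.* Put the sentence in prenex form. Name every subterm by an innermost existential variable, so that all atoms have bounded size. Replace each variable by $1/(1-u)-1/u$, which maps $u\in(0,1)$ onto $\mathbb R$, and clear the positive denominators.

Use the following quantifier-free part: all existential variables lie in $(0,1)$, and if all universal variables do too, then the transformed formula holds. Now apply Theorem 3 with $d=0$. Existential sentences have $N=0$. □

## 4 The Set of PRO Decisions

In the static model, $X^{\rm PRO}$ may be nonconvex, but it has an MILP formulation. Theorem 3 shows that this fails in the multiperiod model.

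**Corollary 2.** *Let $S\subset[0,1]^d$ be semialgebraic. There is a four-period instance with a box $U$ such that*

$$X^{\rm PRO}\cap\{w=0\}=S\times\{0\}.$$

*There is also a three-period instance with a box $U$ in which this slice has coordinate projection $S$. In particular, for some three-period instance, $X^{\rm PRO}$ is not a countable union of convex sets.*

*Proof of Corollary 2.* Apply Theorem 3 with $N=0$. Nothing is revealed in period 2, so merging periods 1 and 2 leaves the policies and their payoffs unchanged. For the last claim, take $S$ to be a circle. Being a countable union of convex sets is preserved by slicing and projecting, whereas a convex subset of a circle has at most one point. □

Every set with a mixed-integer convex formulation is a countable union of convex sets, one for each value of the integer variables (Lubin et al. 2022). So no such formulation exists for this instance, whatever its size.

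For nonempty $S$, the minimizers of $w$ over $X^{\rm PRO}$ are exactly $S\times\{0\}$. Taking $S=\{1/\sqrt2\}$ gives a linear secondary objective whose unique optimal solution is irrational. Taking $S=(0,1]$ shows that $X^{\rm PRO}$ need not be closed.

Three periods are necessary for these effects.

**Proposition 1.** *If $T=2$, then $X^{\rm PRO}$ is a finite union of polytopes.*

*Proof of Proposition 1.* Let $f(x,p)$ be the best payoff available in scenario $p$ after first-period decision $x$. This function is concave in $x$. We have $x\in X^{\rm PRO}$ exactly when $x\in X^{\rm RO}$ and no $f(x',\cdot)$ dominates $f(x,\cdot)$.

Each basic solution of the second-period LP is affine in $x$. Partition the feasible $x$ into relatively open polyhedral cells according to the signs of all slacks of all basic solutions. Dual feasibility of a basis does not depend on $x$. Hence, for each $p$, one basis is optimal throughout a cell and its closure, and $f(\cdot,p)$ is affine there.

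Suppose that $x$ lies in a cell, and that a point $x'$ of its closure is dominated by $\bar x$. Write $x=\gamma x'+(1-\gamma)x''$ with $x''$ in the cell and $0<\gamma<1$. By concavity, $\gamma\bar x+(1-\gamma)x''$ dominates $x$. The undominated decisions therefore form a union of closed cells. Intersecting with the polytope $X^{\rm RO}$ finishes the proof. □

Definition 1 quantifies over functions on a continuum, so for $T\ge3$ it is not evident that TEST is even decidable. The next theorem shows that it is, and that Corollary 2 already exhibits all possible slices.

**Theorem 4.** *For every instance, $X^{\rm PRO}$ is semialgebraic, and a description of it can be computed from the instance.*

We need one known separation fact, whose proof we include. A *lexicographic halfspace* of a $k$-dimensional affine space is the set on which $(\ell_1,\dots,\ell_{k+1})$ is lexicographically negative, where the $\ell_i$ are affine functions. These sets form a semialgebraic family. They are convex, and so are their complements.

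**Lemma 2.** *If $K$ and $B$ are disjoint convex sets, some lexicographic halfspace contains $K$ and misses $B$.*

*Proof of Lemma 2.* If either set is empty, use constant functions. This covers $k=0$. Otherwise, some nonconstant affine $\ell_1$ is nonpositive on $K$ and nonnegative on $B$. Obtain the other functions by induction within the hyperplane $\{\ell_1=0\}$. □

*Proof of Theorem 4.* We argue by backward induction on the period. The main point is that, in each period, only boundedly many prices need individual treatment.

1. *States and outcomes.* Choose a rational $\Lambda$ that bounds every $|p_t^\top x_t|$. A *state* after period $t$ is $\zeta=(x_1,\dots,x_t,a)$, where $(x_1,\dots,x_t)$ extends to a point of $X$, and $a\in[-t\Lambda,t\Lambda]$ represents the payoff so far. The states form a polytope $Z_t$.

For a period-$t$ price block $p$, define the set of successors

$$A(B,p)=\{(x_1,\dots,x_t,a+p^\top x_t)\in Z_t:\ (x_1,\dots,x_{t-1},a)\in B\cap Z_{t-1}\}.$$

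The graph of $\zeta\mapsto A(\zeta,p)$ is a polytope, and $A(B,p)$ is convex whenever $B$ is.

Fix a history through period $t$. A *plan* from a state is a feasible nonanticipative rule for the remaining decisions. Its *outcome* is the total payoff, as a function of the remaining prices. A convex combination of plans is a plan from the corresponding combination of states, with the corresponding combination of outcomes. For an outcome $f$, put

$$K(f)=\{\zeta\in Z_t:\text{some plan from }\zeta\text{ has outcome }f'\ge f\}.$$

Define $K^+(f)$ in the same way, requiring also $f'\ne f$.

Now fix a history through period $t-1$, and let $W$ be the polytope of possible next price blocks. For an outcome $f$ and $p\in W$, let $f_p$ be the restriction of $f$ to scenarios continuing with $p$. Let $K_p$ and $K_p^+$ be the sets of $\zeta\in Z_{t-1}$ for which $A(\zeta,p)$ meets $K(f_p)$ and $K^+(f_p)$, respectively. Decisions after different prices are made independently, so

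$$K(f)=\bigcap_{p\in W}K_p,\qquad K^+(f)=K(f)\cap\bigcup_{p\in W}K_p^+ . \tag{5}$$

After period $T$, an outcome is a number, and $K(f)=\{\zeta\in Z_T:a\ge f\}$. Backward induction therefore shows that all the sets $K(f)$ and $K_p$ are compact and convex.

2. *The induction claim.* We claim that for every $t$, and any semialgebraic families of convex sets $B_0,\dots,B_m$, the following condition is semialgebraic in the history, the state $\zeta\in Z_t$ and the parameters of the families:

$$\begin{gathered}\text{some plan from }\zeta\text{ has an outcome }f\ge z^{\rm RO}\text{ such that}\\ K^+(f)\text{ misses }B_0\text{ and }K(f)\text{ misses }B_1,\dots,B_m.\end{gathered} \tag{6}$$

Take $t=1$, $m=0$, $\zeta=(x_1,p_1^\top x_1)$ and $B_0=\{(x_1',a):a=p_1^\top x_1'\}$. Then (6) says exactly that $x_1\in X^{\rm PRO}$, so the claim gives semialgebraicity.

The claim is immediate for $t=T$. Assume it for $t$, and consider a state $\zeta\in Z_{t-1}$.

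3. *Separating the strict improvements by price.* The set $K^+(f)$ misses $B_0$ if and only if there is an affine subspace $L$, possibly empty, with

$$K(f)\cap B_0\subset L\qquad\text{and}\qquad K_p^+\cap L=\emptyset\quad\text{for all }p\in W. \tag{7}$$

Sufficiency follows from (5). For necessity, let $D=K(f)\cap B_0$ and $L=\operatorname{aff}D$. By (5), $D$ lies in every $K_p$ and misses every $K_p^+$. Suppose that $\zeta'\in L\cap K_p^+$. A relative interior point of $D$ is a strict convex combination of $\zeta'$ and a point of $D\subset K_p$. Combining the two plans puts that interior point in $K_p^+$, a contradiction.

Write $L=\{\ell_1=\dots=\ell_k=0\}$, where $k$ is the number of coordinates of a state and the $\ell_i$ are affine. The first condition in (7) says that $K(f)$ misses the convex sets $B_0\cap\{\pm\ell_i>0\}$. Append these to the list $B_1,\dots,B_m$. Treat the coefficients of the $\ell_i$ as parameters, to be quantified existentially at the end.

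For each $p$, consider all choices of a successor in $A(\zeta,p)$, and of a plan from it, with $f_p\ge z^{\rm RO}$ and $K_p^+\cap L=\emptyset$. Let $\mathcal K_p$ be the collection of the resulting sets $K_p$. It remains to prove that the following condition is semialgebraic:

$$\text{one can select }K_p\in\mathcal K_p\text{ for all }p\in W\text{ so that }\bigcap_{p\in W}K_p\text{ misses }B_1,\dots,B_m. \tag{8}$$

The induction hypothesis supplies one tool. For any fixed finite list of semialgebraic families of convex sets $G_i$, the condition

$$\text{some member of }\mathcal K_p\text{ misses every }G_i \tag{9}$$

is semialgebraic. Indeed, it says that some state in $A(\zeta,p)$ satisfies (6), with $A(L,p)$ in place of $B_0$ and the sets $A(G_i,p)$ in place of the others.

4. *Reduction to finitely many prices.* Call an open halfspace *avoidable at* $p$ if some member of $\mathcal K_p$ misses it. Call it *abundant* if it is avoidable at infinitely many $p\in W$. Let $C$ be the complement of the union of the abundant halfspaces, which is a convex set. Let $F$ be the set of prices at which some open halfspace meeting $C$ is avoidable.

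A subset of the bounded set $W$ is infinite exactly when it has an accumulation point, which is a first-order property. By (9), $C$ and $F$ are therefore semialgebraic families.

If $p\in F$, some member of $\mathcal K_p$ omits a point of $C$. That member is compact and convex, so it misses an open halfspace with rational coefficients containing the point. This halfspace meets $C$, so it is avoidable at only finitely many prices. There are countably many rational halfspaces, so $F$ is countable. A countable member of a semialgebraic family is finite. Hence $|F|\le M$ for some $M$ independent of all parameters.

If $p\notin F$, strict separation shows that every member of $\mathcal K_p$ contains $C$.

We now show that (8) holds if and only if every $\mathcal K_p$ is nonempty and

$$\text{one can select }K_p\in\mathcal K_p\text{ for }p\in F\text{ so that }C\cap\bigcap_{p\in F}K_p\text{ misses }B_1,\dots,B_m. \tag{10}$$

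Necessity follows because the intersection in (8) contains the one in (10).

For sufficiency, countably many abundant halfspaces cover the complement of $C$, by the Lindelöf property. Go through them in order, and assign to each an unused price outside $F$ at which it is avoidable. This is possible because each is abundant. At that price, select a member of $\mathcal K_p$ that misses the halfspace. Use (10) on $F$, and select arbitrarily elsewhere. The resulting intersection lies in $C\cap\bigcap_{p\in F}K_p$, which proves (8).

5. *The finite selection.* Suppose that $C\cap B_j\cap\bigcap_{p\in F}K_p=\emptyset$. By Lemma 2, we can enlarge the sets $K_p$, one at a time, to lexicographic halfspaces while keeping the intersection empty. Hence (10) holds exactly when there are lexicographic halfspaces $H_{p,j}$, for $p\in F$ and $1\le j\le m$, such that:

- for each $j$, the set $C\cap B_j\cap\bigcap_{p\in F}H_{p,j}$ is empty;
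- for each $p\in F$, some member of $\mathcal K_p$ misses the complements of $H_{p,1},\dots,H_{p,m}$.

The second condition is an instance of (9), as is the nonemptiness of $\mathcal K_p$. Since $|F|\le M$, the entire statement is first-order. This completes the induction.

Each step is effective by quantifier elimination. In particular, $M$ can be found by testing the sentence "$|F|\le M$ for all parameters" for $M=0,1,2,\dots$. □

## 5 Generalizations

**Measurable policies.** Theorems 1–3 and their corollaries remain true if policies must be Borel measurable. The policies we construct can be chosen semialgebraic, and the improvement in Lemma 1 changes a probe at only one history. Theorem 4 is proved only for unrestricted policies.

**Positive prices.** Zero and negative prices are a convenience. For a constant $c$, we have $p^\top x=(p+c\mathbf 1)^\top x-c\mathbf 1^\top x$. Introducing $-c\mathbf 1^\top x$ as a last-period variable with known price 1 makes all prices positive for large $c$, and changes no payoff.

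**Null sets.** As in the static theory, dominance is pointwise, so an improvement on a null set counts. The lower bounds of Theorem 2 do not depend on this convention, since part (iii) has finitely many scenarios. We make no claim about an almost-everywhere version of Theorem 3.

## 6 Conclusions

The tractability of Pareto efficiency in robust linear optimization depends on the decisions being static. When decisions can respond to prices, the robust problem is the same LP, but finding a PRO first-period decision is NP-hard. For unrestricted horizons, testing one provably takes exponential time. The set of these decisions is always semialgebraic, and from three periods on it need not have any mixed-integer convex formulation.

For two-valued prices, we determined the complexity of testing exactly. For polyhedral prices, a gap remains between our lower bounds and the decision procedure of Theorem 4, whose running time we have not bounded.
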